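# The size of local recursive maps on hyperbolic lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive self-organizing map with global context can give $n$ trees different winners using $n$ neurons. With local context and fixed precision, large trees cannot all be represented on a Euclidean lattice. We determine how many neurons are needed on the regular triangulations of the hyperbolic plane. The inputs are the $n$ complete labeled trees up to a given height, with fixed alphabet and fan-out $b$. Let $\lambda$ be the growth rate of the lattice, $k$ the radius of the context, and $\lambda^k=b^\theta$. For $1<\theta<2$ and any sufficiently large fixed precision, the minimum number of neurons is $\Theta(n(\log n)^{2-\theta})$, so almost all neurons must be idle. For $\theta>2$ and large heights, $(1+\epsilon)n$ neurons suffice, with a precision that depends on $\epsilon$ but not on the height. For binary trees on the lattice with seven neighbors and $k=1$, the answer is $\Theta(n(\log n)^{0.6115\ldots})$. A non-hyperbolic lattice of slower growth needs only $O(n\log\log n)$ neurons. The results concern representation, not training.

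*Key words:* self-organizing map, recursive models, local context, hyperbolic lattice, capacity

## 1 Introduction

Recursive self-organizing maps read a tree from the leaves to the root and identify it by a winner neuron. The models differ in what a neuron knows about the previous step. In the recursive SOM (Voegtlin, 2002) and the SOM for structured data (Hagenbuchner, Sperduti, and Tsoi, 2003), this context depends on the entire map. In the temporal Kohonen map (Chappell and Taylor, 1993), a neuron sees only its own activation.

Hammer, Micheli, Sperduti, and Strickert (2004) showed that this distinction affects capacity. By their Theorem 5, global context can represent $n$ trees, subtrees included, with $n$ neurons. By their Theorem 7, a map with local context and fixed precision on a Euclidean lattice cannot represent all complete binary trees with binary labels of large height, whatever its size. They leave open what happens on the hyperbolic lattices of Ritter (1999).

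For binary trees, mere existence is easy. A hyperbolic lattice contains an infinite binary tree, so every input can be compared with a privately stored copy. This takes $O(n\log n)$ neurons, almost all of which are idle, i.e. never win. How much of Theorem 5 survives depends on whether these auxiliary neurons can be shared. There are three obstacles: a neuron has a bounded number of states, it applies the same rule at every vertex of the input, and every hop of a signal uses up one level of the input.

Later work on recursive maps has addressed symbol processing (Hammer and Neubauer, 2006), contractive dynamics (Tiňo, Farkaš, and van Mourik, 2006), and the number of different winners obtained by training (Vančo and Farkaš, 2009). Capacity and precision bounds are also known for metric embeddings of one tree in hyperbolic space (De Sa et al., 2018; Kratsios, Hong, and Sáez de Ocáriz Borde, 2023). We know of no earlier result which narrows the gap between $n$ and $n\log n$ for local maps.

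In this article we close the gap for complete trees, the family used in Theorem 7. There is a threshold at which the growth of the lattice over one context radius equals the *square* of the fan-out. Above it, Theorem 5 can be recovered up to a factor $1+\epsilon$. Below it, we find the exact order of the overhead whenever fixed precision suffices. We first specify the model, then prove the lower bound, and then construct maps which attain it. Finally, we consider growing precision and a different lattice.

## 2 Local maps

### 2.1 Dynamics

Fix integers $a,b\ge2$ and $k\ge1$. Labels come from $A=\{1,\dots,a\}$, and tree vertices are addressed by words over $[b]=\{1,\dots,b\}$. The subtree of $T$ at address $v$ is $T_v$, and its root label is $T(v)$. If the address is absent, these are the empty tree $\xi$ and a blank symbol. Two trees *agree on $h$ levels* if their labels coincide at all addresses of length less than $h$.

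A *complete tree with $h$ levels* has exactly the addresses of length less than $h$. Let $\mathcal T_t$ be the set of complete trees with $1,\dots,t$ levels, and let $n=|\mathcal T_t|$. This set contains all nonempty subtrees of its members. We have $\log n=\Theta(b^t)$, and only $O(n^{1/b})$ members have fewer than $t$ levels.

A lattice is a vertex-transitive graph of finite degree. Its balls are denoted by $B(x,r)$, and $V=|B(x,k)|$.

**Definition 1** *A* local map *with precision $D\ge2$ consists of a finite set $U$ of lattice vertices, the neurons, each with its own transition function. For a nonempty tree $T$, neuron $x$ computes its activation $\tilde d_x(T)\in\{1,\dots,D\}$ from the root label and, for each $i\in[b]$, either the information that $T_i$ is empty or the values $\tilde d_y(T_i)$, $y\in U\cap B(x,k)$. The winner is the neuron with least activation, ties being broken by a fixed order. The map* represents *$\mathcal T_t$ if its members have pairwise different winners.*

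The lower bound allows arbitrary transition functions. The constructions use only *standard* maps, by which we mean

$$\tilde d_x(T)=\alpha\,(\mathbf w_x-l)^2+\sum_{i=1}^b\big\langle \mathbf c_x^i,\ \mathit{rep}(\tilde d(T_i))\big\rangle .$$

Here $l$ is the root label. The function *rep* replaces each activation by its one-hot code, with the code of $0$ for the empty tree, and $\mathbf c_x^i$ vanishes outside the coordinates belonging to $B(x,k)$. This is an instance of the dynamics of Hammer et al. (2004), with contexts compared by the dot product as in the temporal Kohonen map.

### 2.2 Hyperbolic lattices

Let $G_m$, $m\ge7$, be the graph of the regular triangulation of the hyperbolic plane with $m$ neighbors per vertex. Define $\lambda>2$, $\mu$, and $\theta$ by

$$\lambda+1/\lambda=m-4,\qquad \mu=\lambda^k=b^\theta .$$

Since $\mu>1$ and $\mu+1/\mu$ is an integer, $\mu$ is not an integer. Hence $\theta\ne1,2$. All constants may depend on $a,b,k,m$.

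We recall the structure of $G_m$. Fix an origin $o$ and write $|x|=\mathrm{dist}(o,x)$. The spheres around $o$ are cycles. A vertex $x\ne o$ has type $i\in\{1,2\}$ if it has $i$ inward neighbors. It then has $m-2-i$ outward neighbors, of which exactly the two extreme ones have type 2. Declare all outward neighbors except the clockwise last to be its children.

Give $x$ the length $\lambda^{-|x|}$ for type 1 and $(1-1/\lambda)\lambda^{-|x|}$ for type 2. The lengths of the children then add up to the length of the parent. Let $Z$ be the tree of descendants of one neighbor of $o$. We use three properties.

**(L1)** $|B(x,r)|=O(\lambda^r)$.

**(L2)** The descendants $z$ of any $y\in Z$ can be given half-open intervals $I_z\subseteq I_y=[0,1)$ such that children partition their parent. The lengths in generation $s$ lie in $[\lambda^{-s}/2,\,2\lambda^{-s}]$ and differ from each other by a factor of at most 2. Every vertex has at least two children. Thus $y$ has at least $\lambda^s/2$ descendants in generation $s$, and at most $4\lambda^s$ in generations $0,\dots,s$ together.

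**(L3)** There is a constant $\delta$ such that, for every integer $0\le p\le(|x|+|y|-\mathrm{dist}(x,y))/2$, the vertices at distance $p$ from $o$ on any geodesics to $x$ and to $y$ are at most $\delta$ apart. This is the thin triangle property (Bridson and Haefliger, 1999, Chapter III.H).

A *step* in $Z$ means $k$ generations. Every vertex counts as lying below itself.

### 2.3 The number of neurons

**Theorem 2** *Consider local maps on $G_m$ which represent $\mathcal T_t$, $t\ge2$.*

1. *There are constants $c,C>0$ such that every such map with precision $D$ has at least $c\,D^{-C}\,n(\log n)^{2-\theta}$ neurons.*
2. *If $b<\mu<b^2$, there is a $D$ such that, for all large $t$, a standard map with precision $D$ and $O(n(\log n)^{2-\theta})$ neurons exists.*
3. *If $\mu>b^2$, then for every $\epsilon>0$ there is a $D$ such that, for all large $t$, a standard map with precision $D$ and at most $(1+\epsilon)n$ neurons exists.*

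*In (2) and (3), no ties for the winner occur on $\mathcal T_t$.*

Tab. 1 gives the result for binary trees.

| lattice and radius | neurons |
|---|---|
| $m=7,\ k=1$ | $\Theta(n(\log n)^{0.6115\ldots})$ |
| $m=8,\ k=1$ | $\Theta(n(\log n)^{0.1000\ldots})$ |
| $m\ge9$ or $k\ge2$ | between $n$ and $(1+\epsilon)n$ |

Table 1. Minimum size for $b=2$, sufficiently large fixed precision, and large $t$.

## 3 The lower bound

A refinement of the counting argument of Hammer et al. (2004) shows that most winners need many neurons within reach. In a finite part of a hyperbolic lattice, however, a typical vertex reaches only about the square root of a full ball. The next lemma expresses this. It is due to Naor and Tao (2010) for regular trees; see Chalmoukis, Meda, and Santagati (2025) for a hyperbolic version. We include a proof for $G_m$.

**Lemma 3** *For finite nonempty sets $X,Y$ of vertices of $G_m$, the number of pairs in $X\times Y$ at distance at most $r$ is $O(\lambda^{r/2}\sqrt{|X||Y|})$.*

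PROOF. Fix $x$ and an integer $s$. Consider the vertices $y$ with $|y|-|x|=s$ and $\mathrm{dist}(x,y)\le r$. The number $p=\lfloor(|x|+|y|-r)/2\rfloor$ is the same for all of them.

If $p<0$, then $|y|<(r+s)/2$. Otherwise, let $x'$ be the vertex with $|x'|=p$ on a fixed geodesic from $o$ to $x$. By (L3),
$$\mathrm{dist}(x',y)\le|y|-p+\delta\le(r+s)/2+1+\delta.$$
In both cases there are $O(\lambda^{(r+s)/2})$ such $y$. Symmetrically, each $y$ has $O(\lambda^{(r-s)/2})$ partners $x$ with the same value of $s$.

Use the first bound for $s\le s_0$ and the second for $s>s_0$. The geometric series sum to
$$O\big(\lambda^{r/2}(|X|\lambda^{s_0/2}+|Y|\lambda^{-s_0/2})\big).$$
Now choose $\lambda^{s_0}=|Y|/|X|$. $\square$

PROOF of Theorem 2(1). We count the functions on $\mathcal T_t$ which can be the activation of a neuron $x$ with $|U\cap B(x,kt)|\le M$. By an automorphism we may move $x$ to $o$. Let $U_x$ be the set of neurons reachable from $x$ by at most $t-1$ hops of length at most $k$ within $U$.

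The set $U_x$ and the transition functions of its members determine $\tilde d_x$ on $\mathcal T_t$. Indeed, by induction on $h$, they determine the activations on trees with at most $h$ levels of all neurons within $t-h$ hops.

By traversing a spanning tree, we see that $U_x$ is the range of a walk from $o$ with $2M$ hops, some of which may have length zero. This leaves at most $V^{2M}$ choices. Each neuron has at most $D^{a(D^V+1)^b}$ possible transition functions. Hence there are at most $\exp(HM)$ activation functions, where
$$H=2\ln V+a(D^V+1)^b\ln D\le D^{O(1)}.$$

Of two neurons with the same activation function, at most one can ever win. Taking $M=\lfloor\ln(n/2)/H\rfloor$, we obtain a set $X$ of at least $n/2$ winners, each with more than $\ln(n/2)/H$ neurons within distance $kt$. Lemma 3 with $Y=U$ gives
$$|X|\ln(n/2)/H=O\big(\mu^{t/2}\sqrt{|X||U|}\big).$$
Thus $|U|=\Omega(n(\log n)^2/(H^2\mu^t))$, and $\mu^t=\Theta((\log n)^\theta)$. $\square$

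For $\mu<b$, the same count excludes fixed precision altogether, as in the Euclidean case, because $B(x,kt)$ has only $O(\mu^t)$ vertices.

## 4 Maps of optimal size

Throughout this section $\mu>b$, and $\gamma=\theta/(\theta-1)$.

### 4.1 From states to activations

We first show that local finite-state computations can be put into standard form, on any lattice.

**Lemma 4** *Suppose that each $x\in U$ has a state $\sigma_x(T)\in\{0,\dots,Q-1\}$, $Q\ge2$, for every tree $T$ including $\xi$. For nonempty $T$, let $\sigma_x(T)$ be determined by the root label and the states $\sigma_y(T_i)$, $i\in[b]$, $y\in U\cap B(x,k)$. Choose distinct neurons $x_S$, $S\in\mathcal T_t$. Then there is a standard map on $U$ with precision $16a^2Q^{bV}$ such that:*

1. *$x_S$ has activation 1 on $S$;*
2. *if $x$ has activation 1 on $T$, then $x=x_S$ for some $S$ with $\sigma_x(T)=\sigma_x(S)$.*

PROOF. For $x=x_S$, let $l_x$ be the root label of $S$. For any other neuron, take $l_x=0$ and an arbitrary $S$. Number the pairs $(i,y)$ by $\nu(i,y)=0,1,\dots$, and define, for $T$ with root label $l$,
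$$\tilde d_x(T)=(4(l-l_x)-1)^2+16a^2\sum_{i,y}Q^{\nu(i,y)}\big((\sigma_y(T_i)-\sigma_y(S_i))\bmod Q\big).$$

The first term is less than $16a^2$, is injective in the integer $l$, and equals 1 only for $l=l_x$. Both claims and the precision bound follow.

Moreover, the activation determines $l$ and all $\sigma_y(T_i)$, hence $\sigma_x(T)$. Each summand is therefore a function of $\tilde d_y(T_i)$, where $0$ stands for the empty tree. We store the table of this function in $\mathbf c_x^i$. Finally, take $\alpha=16$ and $\mathbf w_x=l_x+1/4$. $\square$

A *circuit* with window $w$ is a finite sequence of Boolean gates placed on lattice vertices. A gate computes its value on $T$ from:

- the top $w$ levels of $T$;
- the values on $T_1,\dots,T_b$ of earlier gates at distance at most $k$;
- the values on $T$ of earlier gates at the same vertex.

We put $\xi_i=\xi$, so gates also have values on the empty tree. The *load* is the largest number of gates at one vertex.

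The top $w$ levels of $T$ and the values of the gates at $x$ form a state as in Lemma 4. It therefore suffices to construct a circuit with bounded load and window in which every $S\in\mathcal T_t$ has an *output gate* accepting $S$ and no other member of $\mathcal T_t$. The output gates must lie at distinct vertices. Any finite set containing all occupied vertices can then serve as $U$.

### 4.2 Tests

**Definition 5** *A* test *is a finite rooted tree whose edges have directions in $[b]$. The directions from the root to a node $c$ form its address $p(c)$. Each node has a* guard *and a* requirement*, both predicates of the top $w$ levels of $T_{p(c)}$ and true unless specified. The test rejects $T$ if the requirement of some node $c$ fails while all guards from the root to $c$, inclusive, hold. Its* weight *is the maximum of $\sum_c\mu^{-\mathrm{depth}(c)}$ over all antichains of nodes.*

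The *plain test* for $S$ on $h$ levels has one node for each address $v$ of length less than $h$, and this node requires the label $S(v)$. It has weight 1 by Kraft's inequality, since $\mu>b$.

We place tests in the lattice by means of nested intervals, a form of the familiar correspondence between flows and cutsets in trees (Lyons, 1990).

**Lemma 6** *A test of weight $W$ can be computed at any $y\in Z$ by a circuit of load at most $2W+2$. Each node of depth $i$ is represented by at least one gate, and all its gates lie $i$ steps below $y$.*

PROOF. Define recursively
$$\omega(c)=\max\Big(\mu^{-\mathrm{depth}(c)},\ \sum_{c'\text{ child of }c}\omega(c')\Big).$$
The root has value $W$. Give each node a half-open interval $J_c\subseteq[0,1)$ of length $\omega(c)/W$, with children disjoint and contained in their parent.

For $c$ of depth $i$, place a copy $(c,z)$ at every $z$ which is $i$ steps below $y$ and satisfies $I_z\cap J_c\ne\emptyset$. Every node gets a copy. Since both systems of intervals are nested, the copies form a tree whose paths from the root project exactly onto those of the test.

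Let a copy be true if its guard fails, or if its requirement holds and each child copy is true on the subtree in its direction. Then the root copy computes the test.

At depth $i$, the intervals $J_c$ are disjoint and have length at least $\mu^{-i}/W$. An interval $I_z$ has length at most $2\mu^{-i}$, so it meets at most $2W+2$ of them. $\square$

### 4.3 Comparison with a list

A gate $j$ steps above a winner can serve about $\mu^j$ winners. However, each winner consults it on all $b^j$ input subtrees at depth $j$, and the gate is not told which one it is reading. It must identify the subtree from its upper levels and then check the lower ones.

We do this by hashing. As in Fredman, Komlós, and Szemerédi (1984), collisions are resolved by additional structures of small total cost. Here the hash value must be read gradually, at the rate at which the lattice provides room. Put
$$e(j)=\lceil j/(\theta-1)\rceil,\qquad\text{so that}\quad (\mu/b)^{e(j)}\ge b^j\quad\text{and}\quad e(j)\le\gamma j\quad(j\ge1).$$

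**Lemma 7** *For every $\eta>0$ there is a $g$ with the following property. Let $j\ge1$, $L=b^j$, $e=e(j)$, and $h\ge e+g+1$. For all but a fraction $\eta^j$ of the lists $(S^1,\dots,S^L)$ of complete trees with $h$ levels, there is a test of weight at most $a+4$, depth less than $h$, and window $g+1$ such that, for every $u$:*

*A tree which agrees with $S^u$ on $e+g+1$ levels is accepted if and only if it agrees with $S^u$ on $h$ levels.*

PROOF. Put $s_i=\lceil i\log_a(\mu/b)\rceil$ and $\Gamma=a^{b^g}b/\mu$. Take $g$ so large that $\Gamma\ge6\mu$. In particular, $s_i-s_{i-1}\le b^g$.

The *probe* at an address $v$ is the sequence of the $b^g$ labels exactly $g$ levels below $v$. For $|v|=i\ge1$, the *short probe* consists of its first $s_i-s_{i-1}$ entries. For $p\in[b]^e$ and $1\le r\le e$, the *$(p,r)$-key* of a tree consists of the short probes at the prefixes of $p$ of lengths $1,\dots,e-r$, followed by the probes at the prefixes of lengths $e-r+1,\dots,e$.

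These labels have distinct addresses of length at most $e+g$. For a uniformly random tree, the key is therefore uniform on a set of size
$$a^{s_{e-r}+rb^g}\ge L\Gamma^r .$$

*Collisions:* Choose the list uniformly at random, and fix $p,r$. Call $u$ a repeat if the key of $S^u$ equals that of an earlier member. Conditionally on all earlier members, this has probability at most $\Gamma^{-r}$. With $M=\lceil L(2\mu)^{-r}\rceil$, the probability of at least $M$ repeats is at most
$$\binom LM\Gamma^{-rM}\le(3L/M)^M\Gamma^{-rM}\le(6\mu/\Gamma)^{rM}.$$
Here
$$rM\ge r+M-1\ge\log_{2\mu}((2\mu)^rM)\ge j\log_{2\mu}b.$$

There are $eb^e\le(2b)^{\gamma j}$ pairs $(p,r)$. For large $g$, chosen independently of $j$ and $h$, the union of all these events has probability at most $\eta^j$. Outside this union, for all $p,r$,

$$\text{fewer than }2L(2\mu)^{-r}\text{ members share their }(p,r)\text{-key with another member.}\tag{1}$$

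For $r=e$ this bound is less than 1. So for each $u,p$ there is a least $r=r(u,p)\ge1$ for which the key of $S^u$ is unique in the list.

*The test:* Start with a trunk whose nodes of depth $i<e$ are the pairs $(v,\tau)\in[b]^i\times A^{s_i}$. Such a node has address $v$, and its parent is obtained by taking prefixes. For $i\ge1$, its guard says that the short probe at $v$ equals the last $s_i-s_{i-1}$ entries of $\tau$.

For each $u,p$, put $r=r(u,p)$. Take the trunk node of depth $e-r$ given by the prefix of $p$ and the short probes of $S^u$ along it. Attach a path of $r$ nodes which follows the rest of $p$, with guards saying that the probes equal those of $S^u$. Make its last node the root of the plain test for $S^u_p$ on $h-e$ levels. We call this path with its plain test a branch.

All guards leading to this plain test hold exactly when the input has the $(p,r)$-key of $S^u$. Suppose now that $T$ agrees with $S^u$ on $e+g+1$ levels. By uniqueness of the keys, the plain tests reached are exactly those of the pairs $(u,p)$, $p\in[b]^e$. This proves the required equivalence.

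*The weight:* Trunk nodes of equal depth have equally many trunk children, and there are $b^ia^{s_i}\le a\mu^i$ nodes at depth $i$. Hence the trunk contributes at most $a$ to any antichain sum.

Within a branch, nodes have at most $b$ children, so a branch contributes at most $\mu^{-(e-r+1)}$. For fixed $p$, at most $2L(2\mu)^{-(r-1)}$ indices have $r(u,p)=r$. This is trivial for $r=1$ and follows from (1) otherwise. All branches together contribute at most
$$b^e\sum_{r\ge1}2L(2\mu)^{-(r-1)}\mu^{r-1-e}=4L(b/\mu)^e\le4.\qquad\square$$

### 4.4 Construction of the map

Each winner will check the first few levels of its tree by itself. A sequence of its ancestors in $Z$ then extends the agreement to the whole tree. More distant ancestors check deeper levels and are shared by more winners.

PROOF of Theorem 2(2) and (3). Put $C_0=2\gamma+2$ and $\eta=1/(2b\mu^{C_0})$, and take $g$ from Lemma 7. Next choose a large constant $q\ge g+3$, depending on $\epsilon$ in case (3). Finally, let $t$ be large.

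*Parameters:* We choose integers $0\le\kappa\le j_0<j_1<\dots<j_f$ and $\ell\ge0$. For $1\le i\le f$ put
$$\Delta_i=j_i-j_{i-1},\qquad d_i=j_i+\Delta_i+e(j_i)+g+1,$$
and put $d_{f+1}=t$. The gaps $\Delta_i$ will be distinct and at least $q$, and we require

$$d_i\le d_{i+1}\le\min(2j_i+\ell,\ C_0j_i)\qquad(1\le i\le f).\tag{2}$$

In both choices below, consecutive gaps differ by 2, so $d_{i+1}-d_i\ge2\Delta_{i+1}-\Delta_i>0$ for $i<f$. Also $d_i\le\gamma j_i+\Delta_i+g+2$, and thus

$$d_{i+1}\le\gamma j_i+(\gamma+1)\Delta_{i+1}+g+2\qquad(i<f).\tag{3}$$

If $\mu>b^2$, then $\gamma<2$. Take $j_i=(q+i)^2$, $\kappa=j_0$, and $\ell=0$, and let $f$ be maximal with $d_f\le t$. Here $\Delta_{i+1}=2\sqrt{j_i}+1$. With this formula for $\Delta_{f+1}$, maximality shows that (3) also holds for $i=f$. The right side of (3) is at most $2j_i$ for large $q$, which proves (2).

If $\mu<b^2$, then $\gamma>2$. Take $\kappa=0$ and
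$$j_f=\lfloor(t-2q-g-3)/\gamma\rfloor,\qquad j_{f-s}=j_f-s(2q+s),$$
continuing as long as these numbers are nonnegative. Then $\Delta_{f-s}=2q+2s+1$ and $d_f\le t\le\gamma j_f+O(1)$.

For $1\le i<f$ we have $g+2\le\Delta_{i+1}<\Delta_i\le j_i$, so (3) gives $d_{i+1}\le C_0j_i$. For $i=f$, this bound holds because $t$ is large. Moreover, for $i=f-s$,
$$d_{i+1}-2j_i\le(\gamma-2)(j_f-s^2)+O(s+1)\le(\gamma-2)j_f+O(1).$$
Hence (2) holds with some $\ell=(\gamma-2)t/\gamma+O(1)$, for which

$$\mu^\ell=O(b^{(2-\theta)t})=O((\log n)^{2-\theta}).\tag{4}$$

In this case $f$, $j_1$, and $d_1$ are $O(\sqrt t)$, so $d_1\le\ell$.

*Slots:* Take vertices from one sufficiently large generation of $Z$ and call them tops. A vertex $s$ generations below a top has *height* $j_f-s/k$. The *block* of a top consists of its descendants of height at least $-\ell$.

We reserve room for the shared tests, proceeding through $i=f,\dots,1$. A vertex is *free* if it does not lie below a reserved vertex. At every free $y$ of height $j_i$, use Lemma 6 to lay out a *distributor*: the complete $b$-ary test of depth $\Delta_i$ with no guards or requirements. It has load at most 4. For each leaf $p\in[b]^{\Delta_i}$, choose one copy and reserve its location $z_p$, which has height $j_{i-1}$. No reserved vertex lies below a different reserved vertex.

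The *slots* are the free vertices of height in $[0,\kappa]$. Within the interval of a top, reserved vertices have total length at most
$$\rho=2\sum_{\Delta\ge q}(b/\mu)^\Delta,$$
which tends to zero with growing $q$. By (L2), at least a fraction $1-2\rho$ of each generation is free.

If $\mu>b^2$, the slots form at least a fraction $(1-2\rho)(1-2^{-\kappa})$ of the block, since successive generations at least double. If $\mu<b^2$, a block has at most $4\mu^{j_f+\ell}$ vertices and at least $(1-2\rho)\mu^{j_f}/2$ slots.

Take just enough blocks to provide a slot for every tree with $t$ levels. A single block has $(\log n)^{O(1)}$ vertices. For large $q$, the blocks therefore contain

$$\text{at most }(1+\epsilon/3)n+o(n)\ \text{ vertices if }\mu>b^2,\qquad O(n\mu^\ell)\ \text{ vertices if }\mu<b^2.\tag{5}$$

*Assignment of trees:* Order the slots depth-first. Order the trees with $t$ levels lexicographically, deeper labels being more significant, and assign them to the slots in this order.

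An *$i$-class* consists of all these trees with given labels at the addresses of length at least $j_i$. It is an interval in our order and has at least $2^{b^{j_i-1}}$ members.

For $S$ in the class and $p\in[b]^{\Delta_i}$, form the list $(S_{up})_{u\in[b]^{j_i}}$ and truncate its members to $h=d_{i+1}-j_i-\Delta_i$ levels. The list depends only on the class and on $p$. By (2), $h\ge e(j_i)+g+1$. Call the class *good* if each of these lists has a test $F_p$ as in Lemma 7.

A free vertex $y$ of height $j_i$, $i\ge1$, is *regular* if the trees assigned below it form a nonempty subset of one good $i$-class. Write $j=j_i$. At most a fraction $b^{\Delta_i}\eta^j\le(b\eta)^j$ of the trees lie in classes which are not good. The number of vertices of height $j$ which receive trees from several classes is at most the number of classes, and each has at most $4\mu^j$ slots below it. So the number of trees assigned below irregular vertices of height $j$ is at most

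$$n\big((b\eta)^j+4\mu^j2^{-b^{j-1}}\big).\tag{6}$$

*Shared gates:* For regular $y$ of height $j_i$, lay out each $F_p$ from $z_p$, and let the chosen copy of the distributor leaf $p$ return its value. The other leaf copies remain true. The distributor then computes
$$F_y(T)=\bigwedge_{|p|=\Delta_i}F_p(T_p).$$
These gates stay in the block, because their heights exceed $j_{i-1}-h=2j_i-d_{i+1}\ge-\ell$.

Let $S$ be assigned below $y$, and let $T$ agree with $S$ on $d_i$ levels. Applying Lemma 7 to every $T_{up}$ gives

$$\bigwedge_{|u|=j_i}F_y(T_u)\iff T\text{ agrees with }S\text{ on }d_{i+1}\text{ levels}.\tag{7}$$

For all other $y$, let $F_y$ be constantly true. Each free $y$ of integer height at least $\kappa$ receives a relay gate
$$R_y(T)=F_y(T)\wedge\bigwedge_{c\in[b]}R_{y^+}(T_c),$$
where $y^+$ is one step above $y$. At a top, the second factor is omitted.

*Output gates:* Let $x$ be the slot of $S$, and let $y_i$ be its ancestor of height $j_i$. Its ancestor of height $\kappa$ is at distance at most $k\kappa$. Continue the relay from that ancestor to $x$ by exactly $\kappa$ private gates along the connecting path, allowing several at one vertex. Each takes the conjunction of the preceding gate over the $b$ subtrees. This makes available at $x$ the value
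$$\bigwedge_{i=1}^f\ \bigwedge_{|u|=j_i}F_{y_i}(T_u).$$

Let $i^*$ be the largest $i\ge1$ for which $y_i$ is irregular, or $0$ if there is none. The output gate is the conjunction of the displayed value and the plain test for $S$ on $d_{i^*+1}$ levels. By (7), it accepts $S$. If it accepts $T\in\mathcal T_t$, then (7) for $i=i^*+1,\dots,f$ shows successively that $T$ agrees with $S$ on $d_{i+1}$ levels. Hence $T=S$.

If $\mu>b^2$ and $i^*=0$, the plain test has constant size and we place all of it on $x$. Otherwise we lay it out from $x$ by Lemma 6. Finally, each tree with fewer than $t$ levels gets a separate top with a plain test on $t$ levels, blanks included.

*Load:* A vertex carries at most one shared relay gate and gates of at most two distributors. It lies below at most one reserved vertex, from which at most four tests of weight at most $a+4$ start. It also lies below at most one vertex of height $\kappa$. That vertex has at most $4\mu^\kappa$ slots below it, and the private gates of each slot have bounded load. The load and the window are thus independent of $t$.

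*Size:* Plain tests with $i^*=0$ stay in the blocks. One with $i^*=i\ge1$ occupies at most $4\mu^{d_{i+1}}\le4\mu^{C_0j_i}$ vertices. By (6) and the choice of $\eta$, these tests add at most
$$4n\sum_{j\ge q}\big(2^{-j}+4\mu^{(C_0+1)j}2^{-b^{j-1}}\big)$$
vertices. For large $q$ this is an arbitrarily small multiple of $n$. The trees with fewer than $t$ levels add $O(n^{1/b}\mu^t)=o(n)$ vertices. Together with (4) and (5), this proves both size bounds. Lemma 4 turns the circuit into a standard map with unique winners. $\square$

The threshold has a geometric interpretation. A winner at the border of the map reaches most of its helpers by going inward for half of the available time and outward for the other half. In $d$ recursive steps it reaches about $\mu^{d/2}$ neurons, while it has about $b^d$ labels to check. If $\mu<b^2$, the winners must keep about $\ell$ steps away from the border. The outer layers, which contain almost all neurons, are then idle.

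## 5 Alternative resources

### 5.1 Precision

Below the threshold, one can ask how much precision removes the overhead.

**Corollary 8** *Let $\mu<b^2$ and fix $K\ge1$. The least number of bits $\log_2D$ with which a local map on $G_m$ with at most $Kn$ neurons represents $\mathcal T_t$ is $\Theta(t)$.*

PROOF. Theorem 2(1) gives $D^C=\Omega(b^{(2-\theta)t})$. Conversely, take one neuron for each $S\in\mathcal T_t$. Let its state on $T$ be $T$ itself if $T$ is empty or a subtree of $S$, and a failure symbol otherwise. This state is determined by the root label and the neuron's own states on the children. Apply Lemma 4 with $Q\le b^t+2$. $\square$

This construction does not need the neighbors at all. For maps of linear size, neighbors therefore save at most a constant factor in the number of bits when $\mu<b^2$. When $\mu>b^2$, they reduce it to a constant.

### 5.2 A lattice of slower growth

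The growth rate alone does not determine the size. Consider the graph $\Lambda_b$ with vertices $(i,x)$, where $i\in\mathbb Z$ is called the layer and $x:\mathbb Z\to[b]$ equals 1 at all but finitely many places. The vertex $(i,x)$ is joined to $b$ successors. The $c$th successor is $(i+1,x')$, where $x'$ arises by setting coordinate $i$ to $c$.

This is the lamplighter, or Diestel–Leader, graph of degree $2b$ (Woess, 2005). A walk of length $r$ changes only an interval of at most $r$ coordinates. Balls thus have between $b^r$ and $(2r+1)^3b^r$ vertices, and the growth rate is $b$.

**Theorem 9** *On $\Lambda_b$ with $k=1$, standard maps with fixed precision represent $\mathcal T_t$, for large $t$, using $O(n\log\log n)$ neurons.*

PROOF. A patch consists of the vertices $(i,x)$ with $0\le i<2t$ and $x$ prescribed outside $\{0,\dots,2t-1\}$. There are infinitely many disjoint patches. Each has $2P$ vertices, where $P=tb^{2t}$.

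Label the vertices of a patch independently and uniformly from $A$. Each of the $P$ vertices $z$ in layers $0,\dots,t-1$ *shows* a tree with $t$ levels, whose label at $v$ is found by following the successors given by $v$. Different addresses lead to different vertices. The tree is therefore uniform among the $n'\le n$ trees with $t$ levels.

Fix such a tree $S$, and let $X$ count the vertices which show it. Then $\mathbb EX=P/n'$. Condition on $z=(i,x)$ showing $S$, and consider $z'=(i',x')\ne z$.

- Suppose $i'=i$, and let $s\ge1$ be least such that $x,x'$ agree outside $\{i,\dots,i+s-1\}$, with $s=\infty$ if there is none. The first $\min(s,t)$ levels shown by $z'$ use no vertex used by $z$. For finite $s$ there are at most $b^s$ such $z'$.
- Suppose $i'\ne i$. In layer $i'+t-1$, the vertex $z'$ uses $b^{t-1}$ vertices, while $z$ uses at most $b^{t-2}$.

The conditional expectation of $X$ is thus at most
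$$1+\sum_{s\ge1}b^s2^{-b^{s-1}}+P\,2^{-b^{t-2}}\le K$$
for a constant $K$. Hence
$$\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge P/(Kn').$$

Take $\lceil Kn't\ln b/P\rceil$ independent patches, with $O(nt)$ vertices in total. Some labeling leaves at most $n'b^{-t}$ trees unshown. Give each unshown tree, and each tree with fewer than $t$ levels, a plain test on $t$ levels placed on a separate tree of successors. This adds $O(n)$ neurons.

At each vertex $z$ of a patch, place one gate. It accepts the empty tree. It accepts a nonempty $T$ if the root label equals the label of $z$ and the gate of the $c$th successor accepts $T_c$ for all $c$; the latter condition is omitted in the last layer. If $z$ shows $S$, then $S$ is the only complete tree with $t$ levels which this gate accepts.

Apply Lemma 4, taking as $x_S$ a vertex which shows $S$ or the root of its plain test. Break ties in favor of the neurons of trees with fewer than $t$ levels. Then $x_S$ wins on $S$ for every $S\in\mathcal T_t$. Finally, $t=O(\log\log n)$. $\square$

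For binary trees and $k=1$, a lattice with four neighbors and growth rate 2 thus needs asymptotically fewer neurons than the hyperbolic lattices with seven or eight neighbors.

## 6 Conclusions

We have determined how far the representation theorem for global context extends to local maps on regular hyperbolic triangulations. For complete trees of large height and sufficiently large fixed precision:

1. If $b<\lambda^k<b^2$, the minimum size is $\Theta(n(\log n)^{2-\theta})$, and the fraction of neurons which win tends to zero.
2. If $\lambda^k>b^2$, this fraction can be made at least $1-\epsilon$, with a precision depending on $\epsilon$.
3. The overhead in the first range is not forced by the growth rate, since a lattice of growth rate $b$ does better.

The maps are constructed directly. We make no claim that they are topologically ordered or can be found by Hebbian learning.

Two questions remain. Above the threshold, can one fixed precision give $n+o(n)$ neurons, or even exactly $n$? And what is the worst-case size for an arbitrary set of $n$ trees closed under subtrees? Our construction uses the fact that most complete trees produce few hash collisions, so the second question requires a different method.
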